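\documentclass[12pt,twoside,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\paradot#1{\paragraph{#1.}}
\def\ph{\varphi}
\def\D{\mathcal{D}}
\def\U{\mathcal{U}}
\def\C{\mathcal{C}}
\def\Pow{\mathcal{P}}
\def\SetN{\mathbb{N}}
\def\desc{\mathsf{the}}
\def\suc{\mathsf{s}}
\def\Rig{\mathit{Rig}}
\def\Fix{\mathit{Fix}}
\def\Pea{\mathit{Pea}}
\def\Inf{\mathit{Inf}}
\def\Tr{\mathit{Tr}}
\def\Nm{\mathit{Nm}}
\def\ev{\mathrm{ev}}
\def\dom{\mathrm{dom}}
\def\met{\mathrm{met}}
\def\rest{{\upharpoonright}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
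Completeness for Separating Models\\ and Approximable Priors in Higher-Order Logic
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability on the sentences of higher-order logic is Gaifman if, at
every type, the probability of a universal sentence is the limit of the
probabilities of finite conjunctions of its closed instances. Such
probabilities are concentrated on separating models, in which every true
existential sentence has a closed term as a witness. We determine which
sentences have such a model, for Church's type theory with descriptions,
without choice, and over any finite alphabet. The only obstruction is
symmetry: a sentence has a separating model iff it is consistent with
the statement that the individuals have no non-trivial automorphism.
Indeed, the Henkin constants of the completeness proof can be replaced
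by explicit closed terms of the original alphabet. It follows that
(i)~apart from rigidity, the Gaifman condition places no restriction on
beliefs about sentences of bounded order,
(ii)~some prior that is Gaifman and Cournot is computable in the limit,
and this complexity is optimal, and
(iii)~in higher-order arithmetic some Gaifman prior, necessarily not an
approximable one, confirms every true universal hypothesis about numbers
from its numeral instances.
We also obtain a completeness theorem for relational arithmetic without
descriptions. The proof is a forcing construction that makes an
arbitrary object definable at a high type and leaves the lower types
unchanged.
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

\paradot{Motivation}
A prior on sentences should let instances confirm a universal law, and
it should not dismiss a possible hypothesis in advance. Hutter, Lloyd,
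Ng and Uther \cite{HLNU}, building on \cite{Gai64,GS82}, expressed these
demands by two conditions for higher-order logic. The Gaifman condition
ties the probability of $\forall x.\ph$ to the probabilities of its
closed instances. It forces all the mass onto \emph{separating}
interpretations. The Cournot condition gives positive probability to
each sentence that has a separating model. They proved that the two
conditions can be met together.

Two basic matters were left unsettled. First, the Cournot condition is
only as good as the supply of separating models. Henkin's construction
supplies them by adding infinitely many constants, but this changes the
Gaifman condition. In a fixed alphabet, witnesses have to be
\emph{defined}. In set theory, having a definable witness for every true
existential sentence implies the axiom of choice. So there was reason to
fear that Gaifman priors decide mathematical questions dogmatically.
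Second, the known priors presuppose that one can tell which sentences
have separating models. On its face this is a $\Sigma^1_1$ problem.
Approximating such priors is the main challenge posed in \cite{HLNU},
and the later results on it have been negative \cite{SD13,LI16,MLS26}.

\paradot{Main aim}
Both matters depend on one question:
\begin{quote}
Which sentences have a separating model in the alphabet in which they
are written?
\end{quote}
We answer it for every finite alphabet. The logic is that of Andrews
\cite{And02}, including the description operator, which \cite{HLNU} left
out. There is no choice operator and no axiom of choice. Let $\Rig$ be
the sentence saying that only the identity permutation of the
individuals preserves all the constants. Then
\[
  \ph\text{ has a separating model}
  \quad\Longleftrightarrow\quad
  \ph\wedge\Rig\text{ is consistent.}
\]
Thus the problem is $\Pi^0_1$. The Peano axioms imply $\Rig$, so for
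arithmetic the criterion is plain consistency.

\paradot{Summary of key concepts}
Section~\ref{sec:logic} fixes the logic and divides an interpretation
into levels: individuals, sets of individuals, and so on. A sentence
sees only finitely many levels. We exploit this by rebuilding the higher
levels so that they define a chosen object of a lower level.

Section~\ref{sec:inner} shrinks the higher levels until enough choice
holds in them. Section~\ref{sec:clubs} enlarges them again, by a
symmetric extension that destroys selected stationary sets.
Section~\ref{sec:sep} uses these two steps twice. The first pass
presents the lower levels as a quotient of a family of sets of ordinals.
The second makes this presentation definable. By rigidity, the chosen
object is then definable, and its defining formula depends only on its
level (Theorem~\ref{thm:univ}). This yields a Henkin theory without new
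constants (Theorem~\ref{thm:henkin}), the completeness theorem above
(Theorem~\ref{thm:complete}), and models in which everything is denoted
by a closed term (Theorem~\ref{thm:term}).

Section~\ref{sec:prob} draws the consequences for probabilities. It
shows exactly which beliefs of bounded level are compatible with the
Gaifman condition (Theorem~\ref{thm:ext}). It also constructs a
limit-computable prior that is Gaifman and Cournot
(Theorem~\ref{thm:approx}).

In that theorem the instances range over all closed terms, as in the
definition in \cite{HLNU}. Confirmation from numerals alone is a
stronger demand, known to exclude approximability.
Section~\ref{sec:arith} shows that it can be met in the presence of
descriptions without giving probability zero to any true sentence
(Theorem~\ref{thm:num}). The same section carries the completeness
theorem over to relational arithmetic in the description-free logic of
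\cite{HLNU} (Theorem~\ref{thm:free}). Section~\ref{sec:manual} explains
how the results can be used, and Section~\ref{sec:disc} discusses
earlier work and the origin of the methods.

\section{Logic}\label{sec:logic}

We use the types, terms and general models of \cite{And02}, in the
notation of \cite{HLNU}. The base types are $o$ (truth values) and
$\imath$ (individuals). The alphabet has finitely many non-logical
constants and a description operator $\desc$ of type
$(\imath\to o)\to\imath$. By \emph{the constants} we mean the
non-logical constants together with $\desc$.

An \emph{interpretation} is a general model, with domains $\D_\alpha$,
in which $\desc$ maps each singleton to its member. The other values of
$\desc$ are unconstrained. By Henkin's theorem \cite{Hen50,And02}, the
valid sentences are computably enumerable (c.e.) and every consistent
set of sentences has a countable model. Descriptions at the other types
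are defined by $\desc_o\,p:=(p\;\top)$ and
\[
  \desc_{\alpha\to\beta}\,p \;:=\;
  \lambda x.\,\desc_\beta\,(\lambda y.\exists f.\,(p\;f)\wedge(f\;x)=y).
\]

\begin{definition}[separating interpretation]
An interpretation is \emph{separating} if, whenever a sentence
$\exists x.\ph$ is true in it, so is $\ph\{x/t\}$ for some closed term
$t$.
\end{definition}

Definition~12 of \cite{HLNU} asks instead that closed terms $r,s$
denoting different functions differ at a closed argument. The two
versions are equivalent: apply theirs to $\lambda x.\ph$ and
$\lambda x.\bot$, and ours to $\exists x.(r\;x)\ne(s\;x)$.

A permutation $g\in\D_{\imath\to\imath}$ of the individuals acts on
every domain. It fixes the truth values, and $(gf)(gx)=g(fx)$. At each
type this action is given by a term.

\begin{definition}[rigid interpretation]
An \emph{automorphism} is a permutation $g\in\D_{\imath\to\imath}$ that
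fixes the denotation of each constant. Let the formula $\Fix(x)$ say
that every automorphism fixes the individual $x$, and put
$\Rig:=\forall x.\Fix(x)$. A model of $\Rig$ is called \emph{rigid}.
\end{definition}

\begin{proposition}[separating $\Rightarrow$ rigid]\label{prop:inv}
The sentence $\Fix(t)$ is valid for each closed term $t$ of type
$\imath$. Hence every separating interpretation is rigid.
\end{proposition}

\begin{proof}
This is the invariance argument of \cite{LT36}. By induction on terms,
applying an automorphism $g$ to the values of the free variables applies
$g$ to the denotation. So $g$ fixes the denotation of a closed term.
Therefore $\exists x.\neg\Fix(x)$ never has a closed witness.
\end{proof}

For the constructions it is easier to work with sets than with functions.

\begin{definition}[type structure]
A \emph{type structure} is a sequence $M=(M_0,M_1,\dots)$ in which $M_0$
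is non-empty, $M_{n+1}$ is a collection of subsets of $M_n$, and
$M_{n+1}$ contains every subset of $M_n$ definable with parameters in
the many-sorted structure $(M_0,M_1,\dots;\in)$. We call $M_n$
\emph{level} $n$.
\end{definition}

An interpretation gives a type structure, formed by its domains of types
$\imath_0:=\imath$ and $\imath_{n+1}:=\imath_n\to o$. Each element of
$\D_\alpha$ has a \emph{code} at a level $\ell(\alpha)$. An individual
is its own code. The truth values are coded by $M_0$ and $\emptyset$. A
function $f$ is coded by the set of Kuratowski pairs of codes of $x$ and
$fx$, where singletons are taken to bring both to the same level. The
coding maps are injective and are given by closed terms that contain
none of the constants. So they commute with permutations.

Thanks to descriptions, every total functional relation in $M$ between
the codes for $\D_\alpha$ and those for $\D_\beta$ is the code of an
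element of $\D_{\alpha\to\beta}$. Conversely, taking these relations as
the function domains turns a type structure, with suitable values for
the constants, into an interpretation. Every term has a denotation, by
comprehension.

The \emph{level of a term} is the largest $\ell(\alpha)$ for which it
has a subterm of type $\alpha$. Fix $k_0$ at least as large as the
levels of $\Rig$, of the constants and of the propositional connectives.

\begin{definition}[agreement]
Two type structures \emph{agree up to $k$} if their levels $0,\dots,k$
coincide. For $k\ge k_0$, two interpretations \emph{agree up to $k$} if
their type structures do and each constant has the same code in both.
\end{definition}

Formulas of level at most $k$ then have the same meaning in both
interpretations. In particular, agreement preserves rigidity.

\paradot{Reasoning inside a type structure}
Relations between any levels, products, disjoint unions, quotients and
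power sets can be coded in $M$. So we may reason inside $M$ in ordinary
mathematical language, as long as each quantifier is bounded by a set
and neither choice nor replacement is used. In such reasoning,
``finite'', ``well-order'' and ``formula'' have the meaning that $M$
gives them. Indices of levels are always standard integers.

Call $M$ \emph{infinite} if $M_0$ is not finite in the sense of $M$.
Then the finite cardinals form a set $\omega$ of natural numbers, and we
have finite sequences and satisfaction relations for first-order
structures. Recursion along a well-order into a given set, comparison of
well-orders and Hartogs' theorem have their usual proofs. An
\emph{ordinal} is a well-order considered up to isomorphism. We identify
$\beta<\alpha$ with the corresponding element of $\alpha$.

\begin{definition}[inner structure]
Write $V\sqsubseteq M$ if $V$ and $M$ are type structures, $V_0=M_0$,
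$V_n\subseteq M_n$ for all $n$, and every well-order of $V$ is a
well-order of $M$.
\end{definition}

Suppose that $V\sqsubseteq M$. A set that is finite in $V$ has a
well-order whose reverse is a well-order, so it is finite in $M$. By
induction in $M$, every $M$-finite subset of a set of $V$ belongs to $V$
and is finite there. Thus $V$ is infinite iff $M$ is. In that case they
have the same natural numbers, up to canonical isomorphism. They also
compute the same finite sequences and the same satisfaction relation for
a structure in $V$.

\section{Constructible Levels}\label{sec:inner}

Fix an infinite type structure $M$ and a level $k$. Let
$X:=M_0\sqcup\dots\sqcup M_k$, and let $\Omega$ be the set of finite
sequences from $X$. We build an analogue of G\"odel's $L(X)$. As
replacement is unavailable, we use an iterated truth predicate. In this
section and the next, $\alpha,\beta,\gamma$ denote ordinals.

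\begin{definition}[the structures $\U_\alpha$]
Let $U_\alpha$ be the free algebra with one binary operation
$\la\cdot,\cdot\ra$ on the generators $X\sqcup\omega\sqcup\alpha$. Let
$O_\alpha$ be the subalgebra generated by $\omega\sqcup\alpha$.
Well-order $O_\alpha$ by $\prec$ as follows. First compare the shapes of
two terms in a fixed enumeration of the finite binary trees. Then
compare their leaves lexicographically, with $\omega$ placed before
$\alpha$.

The first-order structure $\U_\alpha$ has universe $U_\alpha$. Its
relations are the graph of pairing, the levels and the membership
relation of $X$, the sets $\omega$, $\alpha$ and $O_\alpha$, the order
$\prec$, and a ternary relation $\Tr$ defined by recursion:
\[
  \Tr(\beta,e,u) \quad\text{iff}\quad
  \beta<\alpha,\ e\in\omega,\ u\in U_\beta,\text{ and }\U_\beta\models\phi_e(u).
\]
Here $\phi_0,\phi_1,\dots$ lists the formulas of this language with one
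free variable.
\end{definition}

For $\beta<\alpha$, the structure $\U_\beta$ is a substructure of
$\U_\alpha$. Its universe is definable there from $\beta$, by means of
$\Tr$.

\begin{definition}[constructible and lightface relations]
A relation on $U_\alpha$ is \emph{constructible} if it is definable with
parameters in some $\U_\beta$, $\beta\ge\alpha$. It is \emph{lightface}
if the parameters can be taken from $O_\beta$.
\end{definition}

We identify relations with sets by pairing. For
$c=\la\beta,\la e,v\ra\ra$ put $A_c:=\{u:\Tr(\beta,e,\la u,v\ra)\}$, and
put $A_c:=\emptyset$ for other $c$. Every set definable in $\U_\beta$ is
some $A_c$ with $c\in U_{\beta+1}$. So it stays definable in all later
structures. Hence the constructible relations are closed under
first-order definitions with quantifiers over constructible sets. The
lightface relations are closed in the same way.

\begin{lemma}[condensation]\label{lem:cond}
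Every constructible $A\subseteq U_\alpha$ is definable in some
$\U_\beta$, where $\beta\ge\alpha$ is the length of a constructible
prewellordering of a subset of $U_\alpha$. If $A$ is lightface, the
parameter can be taken from $O_\beta$.
\end{lemma}

\begin{proof}
Let $A$ be defined in $\U_\gamma$ from $w$. Let $W\supseteq\alpha$ be
the set of ordinals definable in $\U_\gamma$ from $w$ and an element of
$U_\alpha$. Let $U_W$ be the subalgebra generated by
$X\sqcup\omega\sqcup W$. It contains $w$, since the leaves of $w$ are
definable from $w$. Each of its elements is definable from $w$ and an
element of $U_\alpha$.

We first show that $U_W$ is an elementary substructure of $\U_\gamma$.
Suppose that $\U_\gamma\models\phi(z,b)$ with $b\in U_W$. Write
$z=\tau(\vec\xi,\vec u)$, where $\tau$ is a pairing term, $\vec\xi$ are
ordinals, and $\vec u$ come from $X\sqcup\omega$. The lexicographically
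least $\vec\xi$ satisfying $\phi(\tau(\vec\xi,\vec u),b)$ is definable
from $b$ and $\vec u$, so its entries lie in $W$. This verifies the
Tarski--Vaught criterion.

Let $\beta$ be the order type of $W$, and let $j:U_\beta\to U_W$ be the
induced isomorphism of algebras. It is the identity on $U_\alpha$ and
respects every relation except possibly $\Tr$. We show by induction on
$\eta<\beta$ that
\[
  \Tr(\eta,e,u)\quad\text{iff}\quad\Tr(j\eta,e,ju).
\]
Clearly $u\in U_\eta$ iff $ju\in U_{j\eta}$. By the induction
hypothesis, $j$ maps $\U_\eta$ isomorphically onto $U_W\cap U_{j\eta}$.
This is an elementary substructure of $\U_{j\eta}$, because $U_{j\eta}$
is definable in $\U_\gamma$ from $j\eta\in W$. The equivalence follows.

So $j:\U_\beta\to\U_\gamma$ is elementary, and $A=j^{-1}[A]$ is defined
in $\U_\beta$ from $j^{-1}w$. If $w\in O_\gamma$, then
$j^{-1}w\in O_\beta$. Finally, send $\la e,u\ra\in U_\alpha$ to the
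unique ordinal $\xi$ with $\U_\gamma\models\phi_e(\la\xi,\la w,u\ra\ra)$,
when there is one. This partial map is onto $W$ and is definable in
$\U_{\gamma+1}$. It induces the required prewellordering.
\end{proof}

The lengths of all prewellorderings of subsets of $U_\alpha$ are bounded
by an ordinal of $M$. By the lemma, the constructible subsets of
$U_\alpha$ therefore form a set of $M$, and so do the lightface ones.
The lengths of the constructible prewellorderings of subsets of
$U_\alpha$ are closed downwards, so they form an ordinal
$\alpha^*>\alpha$. Every constructible subset of $U_\alpha$ is $A_c$ for
some $c\in U_{\alpha^*}$. Every lightface one is $A_c$ for some
$c\in O_{\alpha^*}$.

The next result contains everything that we need from this hierarchy.

\begin{proposition}[inner structure]\label{prop:inner}
There are a type structure $V\sqsubseteq M$ that agrees with $M$ up to
$k$, sets $K_n\subseteq V_n$, and well-orders $<_n$ of $K_n$ such that,
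with $K:=\bigcup_nK_n$, the following hold.
\begin{enumerate}
\item Each $K_n$ and each $<_n$ belongs to $K$. So does every element of
$V$ that is definable in $V$ from elements of $K$.
\item Every element of $V$ is $f(t)$ for some $t\in\Omega$ and some
function $f\in K$ on $\Omega$.
\item The sets $V_n$, $K_n$ and $<_n$ are defined in $M$ by
parameter-free formulas that can be computed from $k$ and $n$. Suppose
that $V\sqsubseteq N$, that $N$ agrees with $V$ up to $k$, and that
every well-order of $N$ is isomorphic in $N$ to one of $V$. Then the
same formulas define the same sets in $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Presentations.}
A \emph{presentation} of a set $Y$ of $M$ is a surjection $\pi$ from a
subset of some $U_\alpha$ onto $Y$ such that the relation
$\pi(u)=\pi(u')$ is lightface. Call a subset of $Y$ constructible, or
lightface, if its preimage is. The sets $U_\alpha$, $\alpha$, $\omega$
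and $M_0,\dots,M_k$ are presented by identity maps. Products are
presented by pairing. The set $\Pow^c(Y)$ of constructible subsets of
$Y$ is presented by $c\mapsto\pi[A_c]$ on $U_{\alpha^*}$. Membership
between $Y$ and $\Pow^c(Y)$ is lightface.

If $\Pow^c$ is read in place of the power set, a type-theoretic formula
about presented sets becomes a first-order formula about lightface
relations. Therefore:
\begin{quote}
$(*)$ The set defined by such a formula is constructible. It is
lightface if the singletons of the parameters are lightface.
\end{quote}
Thus the constructible sets satisfy full comprehension, and arguments
that work in a type structure also work among them. We call this arguing
in $\C$.

\emph{Definition of $V$ and $K$, and Part 1.}
Put $V_n:=M_n$ for $n\le k$, and $V_{n+1}:=\Pow^c(V_n)$ for $n\ge k$.
The last equation also holds for $n<k$, because membership in $X$ is one
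of the basic relations. By $(*)$, $V$ is a type structure. For $n\ge k$,
the presentation $\pi_n$ of $V_n$ uses $U_{\alpha_n}$, where
$\alpha_k:=0$ and $\alpha_{n+1}:=\alpha_n^*$.

Let $K_n$ be the set of $a\in V_n$ for which $\{a\}$ is lightface. For
$n>k$ this says that $a$ is a lightface subset of $V_{n-1}$, so
$K_n=\pi_n[O_{\alpha_n}]$. Order $K_n$ by $\prec$-least preimages. For
$n\le k$ we have $a\in K_n$ iff $\{a\}\in K_{n+1}$, and we pull the order
back. Part~1 follows from $(*)$.

\emph{$V\sqsubseteq M$.}
Given a well-order of $V$, take an ordinal of $M$ that does not inject
into its field. Comparing the two in $\C$ embeds the given order in that
ordinal. So it is a well-order of $M$.

\emph{Part 2.}
Every element of $V$ is presented by a term $\tau(\vec\xi,\vec x)$, with
$\vec\xi$ from $\omega\sqcup\alpha$ for some $\alpha$ and with $\vec x$
from $X$. The pair $(\tau,\vec\xi)$ can be coded in $O_\alpha$. The map
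$t\mapsto\tau(\vec\xi,t)$, on sequences $t\in\Omega$ of the right length,
is definable in $\C$ from that code. Compose it with the presentation,
and give it the value $\emptyset$ where it is undefined. For levels
$n>0$ this is the required $f$. For individuals, let $f(t)$ be the first
entry of $t$ when that is an individual, and a dummy value otherwise.

\emph{Each $\alpha_n$ is constructibly isomorphic to a well-order of $V$.}
This is trivial for $n=k$. Suppose it holds for $n$. Arguing in $\C$,
the free algebra $U_{\alpha_n}$ is isomorphic to the corresponding free
algebra $Y$ built in $V$. The constructible prewellorderings of subsets
of $U_{\alpha_n}$ then correspond to the prewellorderings of subsets of
$Y$ that lie in $V$. Comparing the latter by length, $V$ obtains a
well-order of type $\alpha_{n+1}$. Comparison in $\C$ shows that the
isomorphism is constructible.

\emph{Part 3.}
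Given $\alpha_n$, the lengths of all prewellorderings of subsets of
$U_{\alpha_n}$ form a definable ordinal, a computable number of levels
higher. By Lemma~\ref{lem:cond}, it bounds every search through ordinals
in the next step of the construction. This gives the formulas.

Now let $N$ be as stated. Suppose inductively that $M$ and $N$ obtain the
same $\alpha_n$, as represented in $V$, and the same $\pi_n$. For a
well-order $\beta$ of $V$, the structure $\U_\beta$ computed in $V$
satisfies the defining recursion in $M$ and in $N$. So all three compute
the same structure. In $N$, every ordinal is represented in $V$. In $M$,
the ordinals below $\alpha_{n+1}$ are, and they suffice by
Lemma~\ref{lem:cond}. Thus $M$ and $N$ have the same constructible
subsets of $U_{\alpha_n}$, namely those definable in some $\U_\beta$ with
$\beta$ in $V$. They therefore obtain the same $\alpha_{n+1}$ and
$\pi_{n+1}$, and the same $V_{n+1}$, $K_{n+1}$ and $<_{n+1}$.
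\end{proof}

\section{Adding Closed Unbounded Sets}\label{sec:clubs}

Let $V$ and $K$ be as in Proposition~\ref{prop:inner}. We work inside
$V$, and $\Pow$ denotes its power set operation.

Call a set a \emph{$K$-set} if it and all its elements belong to $K$. A
$K$-set is well-ordered by some $<_n$. Conversely, a set with a
well-order in $K$ is a $K$-set, because its least element outside $K$
would be definable from elements of $K$. So $\omega$ is a $K$-set, and
$K$-sets are closed under products and under forming finite sequences.
If $Y$ is a $K$-set, so is $\Pow(Y)\cap K$.

By Proposition~\ref{prop:inner}.1, the $K$-sets, with only their subsets
in $K$, satisfy type theory with infinity and choice. The words ``in
$K$'' will refer to this world. A well-order in $K$ is also a well-order
of $V$, since its ill-founded part belongs to $K$.

Fix a $K$-set $\Lambda$. Let $\theta_0$ be the Hartogs number of
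$\Pow(\Omega)\sqcup\Lambda$ in $V$. In $K$, put
\[
  \theta:=\theta_0^+, \qquad \kappa:=(2^\theta)^+ .
\]
In $K$ these cardinals are regular, and the ordinals below $\kappa$ of
cofinality $\theta$ split into $\kappa$ disjoint stationary sets
\cite[Chapter~8]{Jec03}. The usual proofs use only finitely many power
sets of $\kappa$. Let $\la S_i:i\in\Lambda\ra$ be the least sequence in
$K$ of disjoint sets that, in $K$, are stationary in $\kappa$ and consist
of ordinals of cofinality $\theta$. Note that $\kappa$ and this sequence
are explicitly defined from $\Lambda$ and finitely many of the $K_n$ and
$<_n$. For $Y\subseteq\Lambda$ put $S_Y:=\bigcup_{i\in Y}S_i$.

We want to add a closed unbounded set (a \emph{club}) that avoids $S_Y$.
The difficulty is that $Y$ need not lie in $K$, so choice is not
available for it. We therefore treat all $Y$ at once.

\begin{definition}[the orders $T$ and $Q_Y$]
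Let $T$ be the set of functions $p\in K$ on $\Pow(\Lambda)$ for which
there is an ordinal $|p|<\kappa$, the \emph{height}, such that each
$p(Y)$ is a closed subset of $\kappa\setminus S_Y$ with maximum $|p|$.
Put $q\le p$ if $q(Y)$ end-extends $p(Y)$ for every $Y$. Let
$Q_Y:=\{p(Y):p\in T\}$, ordered by end-extension.
\end{definition}

The set $T$ is a non-empty $K$-set. A condition can be extended by adding
any one larger successor ordinal to all its values.

A descending sequence in $T$ that belongs to $K$ and has length less
than $\theta$ has a lower bound. Indeed, if it is not eventually
constant, let $\delta<\kappa$ be the supremum of the heights. The
cofinality of $\delta$ in $K$ is less than $\theta$, so
$\delta\notin S_\Lambda$. Take pointwise unions and add $\delta$. The
same closure property holds for every finite power $T^n$.

\begin{lemma}[dense sets]\label{lem:dense}
Let $\la D_{\eta,x}:\eta<\kappa,\ x\in X\ra$ be a family in $V$ of dense
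open subsets of $T^n$. There is a sequence
$\la D^*_\eta:\eta<\kappa\ra\in K$ of dense open sets with
$D^*_\eta\subseteq D_{\eta,x}$ for all $\eta$ and $x$.
\end{lemma}

\begin{proof}
Write the family as $f(t)$ with $f\in K$ and $t\in\Omega$. Let $D^*_\eta$
be the intersection of all those sets $f(s)_{\eta,x}$, for $s\in\Omega$
and $x\in X$, that are defined and are dense and open in $T^n$. The
sequence belongs to $K$, and only density needs proof.

Fix $\eta$. For $p\in T^n$, let $\met(p)\subseteq\Omega$ consist of the
sequences $s^\frown x$ such that $f(s)_{\eta,x}$ is one of these sets
and contains $p$. Extending $p$ can only enlarge $\met(p)$. If
$p\notin D^*_\eta$, some extension enlarges it strictly.

Suppose that $p_0$ has no extension in $D^*_\eta$. For $\nu<\theta$, let
$p_{\nu+1}$ be the first extension of $p_\nu$, in the well-order of $K$,
that strictly enlarges $\met$. At limits take the first lower bound. One
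exists, because the sequence so far is definable from elements of $K$
and so belongs to $K$. Then $\nu\mapsto\met(p_\nu)$ injects $\theta$ into
$\Pow(\Omega)$. This contradicts the choice of $\theta_0$.
\end{proof}

\begin{lemma}[finite products]\label{lem:prod}
Let $R=Q_{Y_1}\times\dots\times Q_{Y_n}$, where $n\ge1$.
\begin{enumerate}
\item The intersection of an $X$-indexed family of dense open subsets of
$R$ is dense.
\item Let $j\in\Lambda\setminus(Y_1\cup\dots\cup Y_n)$. Let
$\la F_\xi:\xi<\kappa\ra$ be open subsets of $R$ such that
$\bigcup_{\xi>\eta}F_\xi$ is dense for each $\eta<\kappa$. Then for every
$q\in R$ there are $q'\le q$ and $\delta\in S_j$ such that $q'\in F_\xi$
for cofinally many $\xi<\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\ev:T^n\to R$ by $\ev(p)=(p_1(Y_1),\dots,p_n(Y_n))$. It is onto
and preserves order. Moreover, if $q\le\ev(p)$, then $q=\ev(p')$ for some
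$p'\le p$. To see this, write $q=\ev(r)$. Put $p'_i(Y):=r_i(Y)$ when this
set end-extends $p_i(Y)$, and $p'_i(Y):=p_i(Y)\cup\{|r_i|\}$ otherwise.
This is a condition, since $|p_i|\le|r_i|\notin S_\Lambda$. So preimages
of dense open sets under $\ev$ are dense and open. Part~1 now follows
from Lemma~\ref{lem:dense}.

For Part~2, let $D_\eta$ be the set of $p\in T^n$ such that
$\ev(p)\in F_\xi$ for some $\xi$ with $\eta<\xi<\min_i|p_i|$. It is dense
and open. Take $D^*_\eta\subseteq D_\eta$ from Lemma~\ref{lem:dense}, and
take $p^\emptyset$ with $\ev(p^\emptyset)=q$.

Now argue in $K$. Define $p^\sigma$ for $\sigma\in\kappa^{<\theta}$ by
recursion on length. Let $p^{\sigma^\frown\eta}$ be the first extension
of $p^\sigma$ in $D^*_\eta$, and take first lower bounds at limits. The
cardinal $\kappa$ is regular, and $|\gamma^{<\theta}|\le2^\theta<\kappa$
for $\gamma<\kappa$. So there is a club of $\delta<\kappa$ such that all
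heights in $p^\sigma$ are below $\delta$ whenever the values of $\sigma$
are bounded below $\delta$. Pick such a $\delta\in S_j$ and an increasing
cofinal map $\sigma:\theta\to\delta$. The conditions
$p^{\sigma\rest\nu}$, $\nu<\theta$, descend. In each coordinate their
heights are cofinal in $\delta$. Put
\[
  p^*_i(Y):=\begin{cases}
    \bigcup_{\nu<\theta}p^{\sigma\rest\nu}_i(Y)\cup\{\delta,\delta+1\}
        &\text{if } j\notin Y,\\
    \{\delta+1\}&\text{if } j\in Y.
  \end{cases}
\]
Then $p^*\in T^n$, because $\delta\notin S_Y$ when $j\notin Y$. Since $j$
lies in no $Y_i$, the condition $q':=\ev(p^*)$ extends every
$\ev(p^{\sigma\rest\nu})$. Hence for each $\nu$ it belongs to some
$F_\xi$ with $\sigma(\nu)<\xi<\delta$.
\end{proof}

\begin{proposition}[symmetric extension]\label{prop:ext}
Suppose that $V$ is countable. Let $\la Y_a:a\in J\ra$ be a family in $V$
of subsets of $\Lambda$, with $J\ne\emptyset$. There is a countable type
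structure $N$ with $V\sqsubseteq N$ and the following properties.
\begin{enumerate}
\item $N$ agrees with $V$ up to $k$, and every well-order of $N$ is
isomorphic in $N$ to one of $V$.
\item For each $a\in J$, some club of $\kappa$ in $N$ is disjoint from
$S_{Y_a}$.
\item For each club $C$ of $\kappa$ in $N$, there is a finite
$J_0\subseteq J$ such that $C$ meets $S_j$ for every
$j\in\Lambda\setminus\bigcup_{a\in J_0}Y_a$.
\item In $N$ there is a surjection from a set of subsets of $\kappa$ onto
$J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P$ consist of the finite partial functions $p$ on $J\times\omega$
with $p(a,m)\in Q_{Y_a}$. A stronger condition has a larger domain and
stronger values. Let $\mathcal G$ be the group of permutations of
$J\times\omega$ that move finitely many points and preserve the first
coordinate. It acts on $P$. A finite $e\subseteq J\times\omega$
\emph{supports} an object if every $g\in\mathcal G$ that fixes $e$
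pointwise fixes the object.

Let $\Nm_0:=V_0$, with the trivial action. Let $\Nm_{n+1}$ be the set of
subsets of $P\times\Nm_n$ that have a support. These are the
\emph{names}. From outside $V$, choose a filter $G\subseteq P$ that meets
every dense set in $V$. Put $x^G:=x$ at level $0$, and
\[
  \tau^G:=\{\sigma^G:(p,\sigma)\in\tau\text{ for some }p\in G\},
  \qquad N_n:=\{\tau^G:\tau\in\Nm_n\}.
\]
Each $x$ in $V$ has its usual canonical name, with empty support and
value $x$.

Forcing is defined as usual. At level $0$, $p\Vdash x=y$ iff $x=y$. Next,
$p\Vdash\sigma\in\tau$ iff densely many $q\le p$ satisfy $q\le r$ and
$q\Vdash\sigma=\rho$ for some $(r,\rho)\in\tau$. At higher levels,
$p\Vdash\tau=\tau'$ iff for all $q\le p$ and all $\sigma$ we have
$q\Vdash\sigma\in\tau\Leftrightarrow q\Vdash\sigma\in\tau'$. Connectives
have the standard clauses, and quantifiers range over the sets $\Nm_n$.

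These recursions are on standard levels and formulas, so forcing for each
formula is definable in $V$. The usual inductions
\cite[Chapters~14--15]{Jec03} need neither choice nor replacement here.
They show that a formula holds in $N$ iff some $p\in G$ forces it, and
that forcing is invariant under $\mathcal G$. The name
$\{(p,\sigma):p\Vdash\phi(\sigma,\vec\tau)\}$ is supported by any common
support of $\vec\tau$. So $N$ satisfies comprehension and is a type
structure.

We shall use the following restriction property:
\begin{quote}
If $e$ supports $\vec\tau$ and $p\Vdash\phi(\vec\tau)$, then
$p\rest e\Vdash\phi(\vec\tau)$.
\end{quote}
Otherwise some $q\le p\rest e$ forces the negation. Choose $g$ that fixes
$e$ pointwise and moves $\dom(p)\setminus e$ off $\dom(q)$. Then $gp$
forces $\phi(\vec\tau)$ and is compatible with $q$, a contradiction.
Below we take supports to be non-empty. The set $P_e$ of conditions with
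domain $e$ is then a product as in Lemma~\ref{lem:prod}. If
$D\subseteq P_e$ is dense, then $\{p:p\rest e\in D\}$ is dense in $P$.

\emph{$V\sqsubseteq N$.}
Suppose that $p$ forces $\tau$ to be a non-empty subset of a well-order
of $V$. Take the least element that some $q\le p$ forces into $\tau$.
That $q$ forces it to be the least element of $\tau$.

\emph{Part 1.}
Let $\tau$, with support $e$, name a subset of $V_n$, where $n<k$. For
$x\in V_n$, the conditions in $P_e$ that decide $x\in\tau$ form a dense
open set, by the restriction property. By Lemma~\ref{lem:prod}.1, some
condition in $G$ decides all these statements. So $\tau^G\in V_{n+1}$.
By induction, $N$ agrees with $V$ up to $k$.

Next let $\gamma$ be the Hartogs number of $\Pow(P\times\Nm_n)$ in $V$.
If $p$ forced $\dot f$ to inject $\gamma$ into level $n$, then
\[
  \xi\mapsto\{(q,\sigma):q\le p,\ q\Vdash\dot f(\xi)=\sigma\}
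\]
would be an injection of $\gamma$ into $\Pow(P\times\Nm_n)$ in $V$. So
every well-order of $N$ on a subset of $N_n$ is isomorphic to an initial
segment of $\gamma$.

\emph{Parts 2 and 4.}
The set $C_{a,m}:=\bigcup_{p\in G}p(a,m)$ has a name supported by
$\{(a,m)\}$. It is closed, it is unbounded by density, and it avoids
$S_{Y_a}$. Distinct indices give distinct clubs, since two coordinates of
a condition can be extended by different large successor ordinals. The
group permutes these names and preserves $a$. So the function
$C_{a,m}\mapsto a$ has a name with empty support.

\emph{Part 3.}
Let $C=\tau^G$, where $e$ supports $\tau$. Let $J_0$ be the set of first
coordinates of $e$. Some $q_0\in G\cap P_e$ forces that $\tau$ is a club.
Let $F_\xi$ consist of the conditions in $P_e$ that force $\xi\in\tau$ or
are incompatible with $q_0$. By the restriction property, these sets
satisfy the hypothesis of Lemma~\ref{lem:prod}.2. Thus for $j$ as in the
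statement, densely many $q'\le q_0$ force $\tau$ to be cofinal in some
$\delta\in S_j$. Such a $q'$ forces $\delta\in\tau$. So $C$ meets $S_j$.
\end{proof}

\section{Existence of Separating Models}\label{sec:sep}

We can now make any object definable, by a formula that is fixed in
advance.

\begin{theorem}[universal definition]\label{thm:univ}
From $k\ge k_0$ one can compute a formula $\delta_k(x)$, with $x$ of type
$\imath_k$, that has the following property. Let $I$ be a countable rigid
interpretation whose type structure $M$ is infinite, and let $a\in M_k$.
Then some countable interpretation $I'$ agrees with $I$ up to $k$ and has
$a$ as the only element satisfying $\delta_k$.
\end{theorem}

\begin{proof}
\emph{First pass.}
Apply Proposition~\ref{prop:inner} to $M$ and $k$. Then apply
Proposition~\ref{prop:ext} with $\Lambda=\emptyset$ and $J=X$. We obtain
$N$, which agrees with $M$ up to $k$ and contains a partial surjection
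$h$ from $\Pow(\kappa)$ onto $X$. By Propositions~\ref{prop:inner}.3
and~\ref{prop:ext}.1, the well-order $\kappa$ is defined in $N$ by a
parameter-free formula computable from $k$.

For $x\in M_k$, list the following binary relations on $X$ as
$R^x_1,\dots,R^x_m$:
\begin{itemize}\itemsep0mm
\item equality and membership;
\item equality restricted to $M_n$, for each $n\le k$;
\item $\{(c,c)\}$, for the code $c$ of each constant;
\item $\{(x,x)\}$.
\end{itemize}
Let $Z:=\{1,\dots,m\}\sqcup\kappa\sqcup\kappa$, with its natural
well-order. For a partial surjection $h'$ from $\Pow(\kappa)$ onto $X$,
define a subset of $\Pow(Z)$ by
\[
  E(h',x):=\{\,\{i\}\sqcup b\sqcup b' :
   b,b'\in\dom(h'),\ (h'(b),h'(b'))\in R^x_i\,\}.
\]
Put $E:=E(h,a)$. We claim that in $N$
\begin{equation}\label{eq:decode}
  x=a \quad\text{iff}\quad E(h',x)=E\text{ for some such }h'.
\end{equation}
Indeed, if $E(h',x)=E(h,a)$, then $h$ and $h'$ have the same domain and
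the same kernel. So $h'=g\circ h$ for a permutation $g$ of $X$. This $g$
preserves levels and membership, fixes the codes of the constants, and
maps $a$ to $x$. By extensionality it is induced by its restriction to
$M_0$, which is an automorphism. Rigidity holds in $N$, since $k\ge k_0$.
So $g$ is the identity and $x=a$.

\emph{Second pass.}
Choose $k'\ge k$ so large that the definition of $Z$ and the right side
of \eqref{eq:decode} involve only objects of level at most $k'$. This
number can be computed from $k$. Apply Proposition~\ref{prop:inner} to
$N$ and $k'$, obtaining $V'$ and $K'$. Then $E\in V'$, and $Z$ has the
same definition in $V'$ as in $N$.

In $V'$, let $\Lambda'$ be the set of finite partial functions from $Z$
to $\{0,1\}$. It has a definable well-order, so it is a $K'$-set. Let
$\kappa'$ and $\la S'_j:j\in\Lambda'\ra$ be the objects that
Section~\ref{sec:clubs} attaches to it. For $d\subseteq Z$, let $Y_d$ be
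the set of finite restrictions of the characteristic function of $d$.
Apply Proposition~\ref{prop:ext} to the family $\la Y_d:d\in E\ra$. We
obtain $N'$, which agrees with $N$ up to $k'$. We claim that in $N'$, for
all $d\subseteq Z$,
\begin{equation}\label{eq:switch}
  d\in E \quad\text{iff}\quad
  \text{some club of $\kappa'$ is disjoint from } S'_{Y_d}.
\end{equation}
The forward direction is Proposition~\ref{prop:ext}.2. Conversely, let
$d\notin E$ and let $C$ be a club. Take a finite $J_0\subseteq E$ from
Proposition~\ref{prop:ext}.3. For each $d'\in J_0$, take the least point
where $d$ and $d'$ differ. Restricting the characteristic function of $d$
to these points gives $j\in Y_d\setminus\bigcup_{d'\in J_0}Y_{d'}$. So
$C$ meets $S'_j\subseteq S'_{Y_d}$.

By Propositions~\ref{prop:inner}.3 and~\ref{prop:ext}.1, $\kappa'$ and
$\la S'_j\ra$ are defined in $N'$ by parameter-free formulas computable
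from $k$. By \eqref{eq:switch}, so is $E$. Substitute this definition
into the right side of \eqref{eq:decode}, and call the result
$\delta_k(x)$. The equivalence \eqref{eq:decode} still holds in $N'$, by
the choice of $k'$. Let $I'$ be the interpretation given by $N'$ and the
old codes of the constants.
\end{proof}

When $M_0$ is finite in the sense of $M$, nothing needs to be changed.
This includes the case in which its size is non-standard.

\begin{lemma}[finite case]\label{lem:fin}
From $n$ one can compute a formula that defines a well-order of $M_n$ in
every rigid interpretation whose type structure $M$ is not infinite.
\end{lemma}

\begin{proof}
Argue in $M$, where all levels are finite. A linear order of $M_0$
induces lexicographic well-orders of all levels and of their products.
So it suffices to define one linear order of $M_0$.

Let $\vec c$ be the tuple of codes of the constants. Given linear orders
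$<$ and $<'$ of $M_0$, let $g$ be the unique permutation carrying $<'$ to
$<$. Say that $<$ comes before $<'$ if $\vec c$ precedes $g\vec c$ in the
order induced by $<$. This definition has no further parameters.

To analyze it, fix any linear order $<_0$, and let $g_<$ carry $<$ to
$<_0$. Then $<$ comes before $<'$ iff $g_<\vec c$ precedes $g_{<'}\vec c$
in the order induced by $<_0$. By rigidity, the map
${<}\mapsto g_<\vec c$ is injective. So we have linearly ordered the
finitely many linear orders of $M_0$, and we take the first.
\end{proof}

\begin{proposition}[witness terms]\label{prop:wit}
From a sentence $\exists x.\ph$ and $k\ge k_0$ one can compute a closed
term $w$ such that every countable rigid interpretation agrees up to $k$
with a countable model of $(\exists x.\ph)\to\ph\{x/w\}$.
\end{proposition}

\begin{proof}
Increase $k$ so that it is at least the level of $\exists x.\ph$. Write
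$\hat x$ for the code of $x$, raised to level $k$ by singletons. Let
$\Inf$ say that the set of individuals is not finite. Let $w$ be the
description of the $x$ for which one of the following holds:
\begin{itemize}\itemsep0mm
\item $\Inf$ and $\delta_k(\hat x)$;
\item $\neg\Inf$ and $\ph$, and $\hat x$ is least among the codes of
witnesses of $\ph$, in the well-order of Lemma~\ref{lem:fin}.
\end{itemize}
If $\exists x.\ph$ or $\Inf$ is false in the given interpretation, the
implication already holds there. Otherwise apply Theorem~\ref{thm:univ}
to $\hat a$, for a witness $a$. In the new interpretation $w$ denotes
$a$, and $a$ is still a witness.
\end{proof}

\begin{theorem}[Henkin theory without new constants]\label{thm:henkin}
For each $k\ge k_0$ there is a set $H_k$ of sentences in the given
alphabet, c.e.\ uniformly in $k$, with the following properties.
\begin{enumerate}
\item For every sentence $\exists x.\ph$, the set $H_k$ contains
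$(\exists x.\ph)\to\ph\{x/w\}$ for some closed term $w$. In particular,
every model of $H_k$ is separating.
\item Every countable rigid interpretation agrees up to $k$ with a
countable model of $H_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
List the existential sentences effectively, and put $k_1:=k$. Let
$\psi_i$ be the implication that Proposition~\ref{prop:wit} gives for the
$i$th sentence and $k_i$. Let $k_{i+1}$ be the least number above both
$k_i$ and the level of $\psi_i$. Put $H_k:=\{\psi_1,\psi_2,\dots\}$.

Given a countable rigid $I_0$, choose successively countable models $I_i$
of $\psi_i$ such that $I_i$ agrees with $I_{i-1}$ up to $k_i$. They are
all rigid. Each level is eventually constant. The eventual values form a
type structure, because an instance of comprehension mentions only
finitely many levels. The resulting interpretation agrees with each $I_i$
up to $k_{i+1}$. So it satisfies every $\psi_i$ and agrees with $I_0$ up
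to $k$.
\end{proof}

Our main result follows at once.

\begin{theorem}[completeness for separating models]\label{thm:complete}
A sentence, or a set of sentences of bounded level, has a separating
model iff it is consistent with $\Rig$.
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:inv}. For sufficiency, take a
countable rigid model and apply Theorem~\ref{thm:henkin}, with $k$ at
least the given bound.
\end{proof}

For infinite structures one can name all elements, and not just one
witness for each sentence.

\begin{theorem}[term models]\label{thm:term}
Let $I$ be a countable rigid model of $\Inf$, and let $k\ge k_0$. Then
$I$ agrees up to $k$ with an interpretation in which every element of
every domain is denoted by a closed term.
\end{theorem}

\begin{proof}
Build a chain $I=I_0,I_1,\dots$ with $k\le k_1<k_2<\dots$ as in the proof
of Theorem~\ref{thm:henkin}. Use bookkeeping so that each element of each
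of their type structures is considered at some later stage.

Suppose that the element considered at stage $i$ still belongs to
$I_{i-1}$. Take $k_i$ at least as large as its level, raise the element
to level $k_i$ by singletons, and obtain $I_i$ from
Theorem~\ref{thm:univ}. Otherwise put $I_i:=I_{i-1}$. Require $k_{i+1}$
to exceed the level of $\delta_{k_i}$, so that the definition survives.

An element of the limit type structure belongs to all sufficiently late
$I_i$. So it has been made definable. By coding and descriptions, every
element of every domain is denoted by a closed term.
\end{proof}

\begin{example}[definability without choice]
Start from a countable model of higher-order arithmetic in which the
reals cannot be well-ordered. Theorem~\ref{thm:term} gives a model in
which this is still true, although every real and every object of higher
type is denoted by a closed term. Nothing of this kind is possible in ZF,
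where a pointwise definable model satisfies $V=\mathrm{HOD}$
\cite{HLR13}. The difference is that type theory cannot quantify over
definitions of all levels at once.
\end{example}

\section{Existence of Probabilities}\label{sec:prob}

We recall the notions of \cite[Definitions~17, 20 and 26]{HLNU}, using
the form of the Gaifman condition in \cite[Proposition~21]{HLNU}.

\begin{definition}[Gaifman and Cournot probabilities]
A \emph{probability} is a non-negative function $\mu$ on sentences that
gives valid sentences the value $1$ and is additive on disjunctions of
incompatible sentences. It is \emph{Gaifman} if for each sentence
$\exists x.\ph$,
\[
  \mu(\exists x.\ph)=\sup\,\mu\big(\ph\{x/t_1\}\vee\dots\vee\ph\{x/t_n\}\big),
\]
where the supremum is over finite lists of closed terms. It is
\emph{Cournot} if it is positive on each sentence that has a separating
model.
\end{definition}

Truth in a separating interpretation is a Gaifman probability with values
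$0$ and $1$. A countable mixture of Gaifman probabilities is Gaifman, by
monotone convergence. Also, a probability that gives every member of some
$H_k$ the value $1$ is Gaifman, because then
$\mu(\exists x.\ph)=\mu(\ph\{x/w\})$.

\begin{theorem}[beliefs compatible with the Gaifman condition]\label{thm:ext}
Let $\mu$ be a probability and let $k\ge k_0$. Some Gaifman probability
agrees with $\mu$ on all sentences of level at most $k$ iff
$\mu(\Rig)=1$. A sentence $\ph$ has probability $1$ under every Gaifman
probability iff $\Rig\to\ph$ is valid.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:inv}, every Gaifman probability gives
$\exists x.\neg\Fix(x)$ the value $0$. So it gives $\Rig$ the value $1$.

Suppose that $\mu(\Rig)=1$. Consider the Boolean algebra of sentences
modulo equivalence in all models of $H_k$. The sentences of level at most
$k$ give a subalgebra. If two of them are equivalent modulo $H_k$, then
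by Theorem~\ref{thm:henkin}.2 they are equivalent modulo $\Rig$. So $\mu$
induces a finitely additive probability on the subalgebra. Any finitely
additive probability on a subalgebra extends to the whole Boolean algebra
\cite{HT48}. The extension gives each member of $H_k$ the value $1$, so
it is Gaifman.

For the last assertion, if $\Rig\to\ph$ is valid, use the first
paragraph. If it is not, then $\neg\ph$ has a separating model, by
Theorem~\ref{thm:complete}.
\end{proof}

An oracle \emph{computes} $\mu$ if it computes $\mu(\ph)$ to any requested
precision, uniformly in $\ph$.

\begin{theorem}[approximable Gaifman and Cournot prior]\label{thm:approx}
There are a Gaifman and Cournot probability $\mu$ and a computable
rational-valued function $q$ such that
$\mu(\ph)=\lim_{n\to\infty}q(\ph,n)$ for every sentence $\ph$. Moreover,
an oracle computes some Gaifman and Cournot probability iff it computes
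the halting problem.
\end{theorem}

\begin{proof}
The halting problem decides consistency with a c.e.\ set of sentences.
Use it to list the sentences $\chi_1,\chi_2,\dots$ that are consistent
with $\Rig$. Let $k(i)$ be the larger of $k_0$ and the level of $\chi_i$.
By Theorem~\ref{thm:henkin}, the set $H_{k(i)}\cup\{\chi_i\}$ is
consistent and c.e. Lindenbaum's construction extends it to a complete
consistent set $\Gamma_i$, computable from the halting problem uniformly
in $i$. Put
\[
  \mu(\ph):=\sum_{i:\,\ph\in\Gamma_i}2^{-i}.
\]
Each $\Gamma_i$ is the theory of a separating model, so $\mu$ is Gaifman.
Each sentence with a separating model is some $\chi_i$, so $\mu$ is
Cournot. The halting problem computes $\mu$. By the limit lemma, the
truth value of $\ph\in\Gamma_i$ is the limit in $n$ of a computable bit
$b(i,\ph,n)$. Take $q(\ph,n):=\sum_{i\le n}2^{-i}b(i,\ph,n)$.

Conversely, let $\mu$ be any Gaifman and Cournot probability. Let
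$\psi_e$ say that $\Inf$ holds and that program $e$ never halts, using
the finite cardinals as natural numbers. If $e$ halts, then $\psi_e$ is
inconsistent. If not, $\psi_e$ is true in a full model over $\SetN$ in
which $\desc$ takes the minimum of each non-empty set. Such a model is
rigid, whatever the values of the other constants. By
Theorem~\ref{thm:complete}, $\mu(\psi_e)>0$ iff $e$ does not halt. So an
oracle that computes $\mu$ enumerates the non-halting programs, and hence
computes the halting problem.
\end{proof}

\begin{corollary}[confirming universal hypotheses]
Let $\mu$ be the prior of Theorem~\ref{thm:approx}. Then $\mu(\psi)>0$
iff $\psi$ is consistent with $\Rig$. If $\forall x.\ph$ is consistent
with $\Rig$, and $t_1,t_2,\dots$ lists the closed terms of the type of
$x$, then
\[
  \mu\big(\forall x.\ph\;\big|\;\ph\{x/t_1\}\wedge\dots\wedge\ph\{x/t_n\}\big)
  \longrightarrow1 .
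\]
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:complete}
and~\ref{thm:ext}. For the second, as in \cite[Theorem~27]{HLNU}, the
probability of the evidence decreases to $\mu(\forall x.\ph)>0$.
\end{proof}

\section{Arithmetic}\label{sec:arith}

Suppose that the alphabet contains $0$ of type $\imath$ and a successor
$\suc$ of type $\imath\to\imath$. Let $\underline n:=\suc^n0$. Let $\Pea$
be the conjunction of the Peano axioms, with induction stated as one
second-order sentence. It implies $\Rig$, since the fixed points of an
automorphism form an inductive set. An \emph{$\omega$-model} is a model
of $\Pea$ in which each individual is denoted by a numeral.

With descriptions, a closed term of type $\imath$ need not be provably
equal to a numeral. So the Gaifman condition by itself no longer ensures
learning from numerals. This is why the operator was omitted in
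\cite[Example~48]{HLNU}. One can try to repair this by using only
$\omega$-models, but one must then know that enough of them are
separating.

\begin{theorem}[learning from numerals]\label{thm:num}
Every sentence with an $\omega$-model has a separating $\omega$-model.
There is a Gaifman probability $\mu$ that is positive exactly on the
sentences with an $\omega$-model. For each such sentence of the form
$\forall x.\ph$, with $x$ of type $\imath$, it satisfies
\[
  \mu\big(\forall x.\ph\;\big|\;
  \ph\{x/\underline0\}\wedge\dots\wedge\ph\{x/\underline n\}\big)\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
By the L\"owenheim--Skolem theorem, a sentence with an $\omega$-model has
a countable one. Apply Theorem~\ref{thm:henkin}, with $k$ above the
levels of the sentence and of $\Pea$. The individuals, $0$ and $\suc$ are
unchanged, so the result is a separating $\omega$-model.

Choose one such model for each of these sentences, and let $\mu$ be a
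mixture of their truth functions with positive weights. In each of the
models, $\forall x.\ph$ holds iff all its numeral instances do. So the
probability of the evidence decreases to $\mu(\forall x.\ph)>0$.
\end{proof}

In particular, this $\mu$ is positive on every sentence that is true in
the full model over $\SetN$, for any values of the other constants.

For the rest of this section we use exactly the logic of \cite{HLNU},
without $\desc$. The alphabet is that of their running example: $0$,
$\suc$ and a predicate $B$ of type $\imath\to o$. Call a formula
\emph{relational} if it belongs to the many-sorted first-order language
of type structures with $0$, $\suc$ and $B$. All of higher-order
arithmetic can be expressed in this way, by using graphs in place of
functions.

\begin{theorem}[completeness without descriptions]\label{thm:free}
Let $\ph$ be a relational sentence. In the logic without descriptions,
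$\Pea\wedge\ph$ has a separating model iff $\ph$ has an $\omega$-model.
\end{theorem}

\begin{proof}
$(\Rightarrow)$ The normal form of a closed term of type $\imath$ is a
numeral. In a separating model, the denotations of closed terms of the
types $\imath_n$ form an elementary substructure of the type structure
with $0,\suc,B$, by the Tarski--Vaught criterion. This gives an
$\omega$-model of $\ph$.

$(\Leftarrow)$ Take the type structure of a countable $\omega$-model of
$\ph$. Interpret $\desc$ temporarily as minimum, with value $0$ on the
empty set, and apply Theorem~\ref{thm:term} with $k$ large. We obtain a
type structure $M$ over $\SetN$ that satisfies $\ph$. Each of its
elements is defined by a relational formula, since minimum is. We must
supply function domains that contain only nameable elements.

Let $\mathcal T$ be the extensional term model of the simply typed
$\lambda$-calculus over $\imath$, $0$ and $\suc$. Its elements are
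classes of closed terms. Two terms of type $\imath$ are equivalent if
they have the same normal form. Two terms of a function type are
equivalent if they send equivalent arguments to equivalent values. By
the basic lemma on logical relations \cite[Chapter~8]{Mit96}, this gives
a Henkin model of that calculus in which each class is denoted by its
members. Each $\mathcal T_\alpha$ is arithmetically definable together
with application, so it has a copy in $M$.

Call a type $\imath$-\emph{valued} or $o$-\emph{valued} according to its
final result type. For $\imath$-valued types define $|\imath|:=\imath$,
and let $|\alpha\to\beta|$ be $|\alpha|\to|\beta|$ if $\alpha$ is
$\imath$-valued and $|\beta|$ otherwise. Define a frame as follows.
\begin{itemize}\itemsep0mm
\item For $\imath$-valued $\gamma$, let $\D_\gamma:=\mathcal T_{|\gamma|}$.
Its elements act as constant functions on arguments of $o$-valued type.
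\item For $o$-valued $\beta$, let $\D_{\alpha\to\beta}$ consist of all
functions from $\D_\alpha$ to $\D_\beta$ whose graphs are in $M$.
\end{itemize}
Inductively, every domain has a copy in $M$ together with application,
and $\D_{\imath_n}=M_n$.

This frame is a general model. To evaluate a term of $\imath$-valued
type, erase its arguments and abstractions of $o$-valued type, and
evaluate the result in $\mathcal T$. For a fixed term, this value is
definable in $M$ from the values of the free variables. Terms of
$o$-valued type then have denotations by induction and comprehension in
$M$.

Every closed term of type $|\gamma|$ over $0$ and $\suc$ is, up to
$\beta\eta$-equality, the erasure of a closed term of type $\gamma$. To
obtain it, insert vacuous abstractions and dummy arguments
$\lambda\vec x.\top$. So each element of an $\imath$-valued domain is
denoted by a closed term.

An element $p$ of type $\alpha_1\to\dots\to\alpha_n\to o$ is determined
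by the set of tuples of codes of the arguments that satisfy it. This set
lies in $M$, so a relational formula defines it. The coding maps do not
use $\desc$ and are injective in any general model. Substituting them
into the formula gives a closed term for $p$.

Thus every element is denoted by a closed term, and we have a separating
model of $\Pea\wedge\ph$.
\end{proof}

So every Cournot prior of \cite{HLNU} over this alphabet gives positive
probability to every true relational sentence. For other sentences this
can fail.

\begin{example}[a true sentence of probability zero]
Without descriptions, a closed term of type $\imath\to\imath$ is
$\beta\eta$-equal to $\lambda x.\suc^nx$ or to $\lambda x.\underline n$.
Hence every closed instance of
\[
  \exists f.\;\Pea\wedge(f\;\underline0)=\underline1\wedge(f\;\underline1)=\underline0
\]
is unsatisfiable. The sentence is true in the full model over $\SetN$,
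yet every Gaifman probability of that logic gives it the value $0$. This
is a reason to keep the description operator.
\end{example}

\section{User Manual}\label{sec:manual}

We return to the logic with descriptions.

\paradot{Certain knowledge}
Let $\chi$ be a consistent sentence that implies $\Rig$. For example, it
may include the Peano axioms, or say that one of the constants
well-orders the individuals. Condition the prior of
Theorem~\ref{thm:approx} on $\chi$. The result is Gaifman and computable
in the limit. It gives probability zero only to sentences refutable from
$\chi$. So, relative to such knowledge, the Gaifman condition is
compatible with the strong Cournot condition of \cite{HLNU}.

\paradot{Uncertain knowledge}
Suppose that finitely many sentences are assigned rational probabilities.
By \cite[Section~7]{HLNU}, a Gaifman extension exists iff a certain
linear system is solvable. In that system, a variable must vanish when
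the corresponding conjunction has no separating model. By
Theorem~\ref{thm:complete}, this means that the conjunction is refutable
from $\Rig$. An ordinary theorem prover, combined with linear
programming, therefore detects every assignment that has no Gaifman
extension.

\paradot{Existing algorithms}
Any method whose limit is a probability that is certain of a given
consistent c.e.\ theory can be run on $H_k$. Its limit is then Gaifman at
every type. Logical induction \cite[Section~4.1]{LI16} is one such
method. Among sentences of level at most $k$, the axioms $H_k$ have no
consequences beyond those of $\Rig$.

\paradot{Limits}
The witness terms are descriptions of high level, and their instances
need not be observable. An agent that sees only numeral instances needs
Theorem~\ref{thm:num}. That theorem cannot be combined with
approximability. A probability that is certain of arithmetic and
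satisfies the Gaifman condition for numerals gives every first-order
arithmetical sentence its truth value \cite[Theorem~3]{MLS26}. We also
make no claim about efficiency.

\section{Discussion}\label{sec:disc}

Two lines of earlier work lead to these results.

\paradot{Probabilities on sentences}
The Gaifman condition comes from \cite{Gai64}, and its combination with
non-dogmatism from \cite{GS82}. The higher-order theory and separating
interpretations are due to \cite{HLNU}. The mixtures in
Theorems~\ref{thm:approx} and~\ref{thm:num} follow their Theorem~40.
Their Proposition~15 finds separating models only in an expanded
alphabet. With infinitely many new constants, or with choice operators at
all types, witness axioms are immediate. The content of
Theorem~\ref{thm:henkin} is that neither is needed.

Sawin and Demski \cite{SD13} showed that approximability conflicts with
non-dogmatism together with learning $\Pi_1$ sentences from numerals.
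Mercier, Lopez-Wild and Spiegel \cite{MLS26} analyze the related
obstruction for arithmetical definability. The approximable probabilities
of \cite{Dem12,LI16,MLS26} are obtained without imposing the Gaifman
condition. Theorem~\ref{thm:approx} shows that the condition over all
closed terms can be kept, at every type, once descriptions are admitted.

\paradot{Pointwise definability}
Pointwise definable models of set theory are studied in
\cite{Ena05,HLR13,Ham22}. The chain in Theorem~\ref{thm:term} follows the
pattern of \cite{Ham22}, where one element is made definable at each
stage and the definition is then preserved. Theorem~\ref{thm:univ} is
similar in form to the universal finite set of \cite{HW17}. Under choice,
parameter-free definitions of bounded complexity have been forced in
\cite{AF09}. Definability by type levels was studied in \cite{KL20}, in
answer to a question of Tarski. The pointwise definable models of these
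works satisfy choice. A completeness theorem must also handle sentences
that contradict choice, and models without replacement. We know of no
earlier result that does so.

\paradot{Methods}
Section~\ref{sec:inner} adapts G\"odel's constructibility and
condensation. The use of a recursive truth predicate follows Koepke
\cite{Koe05}. Shooting clubs goes back to \cite{BHK76,AS83}, and coding
by stationary sets is a standard application. The order $T$ is a form of
Laver's term forcing. The sets $Y_d$ are in the spirit of the almost
disjoint coding of Jensen and Solovay. Proposition~\ref{prop:ext} is
modeled on Cohen's first symmetric model. Making a copy of a structure
out of sets of ordinals is the idea of the Jech--Sochor theorem
\cite{Jec73}. Karagila \cite[Section~3]{Kar19} describes such copies and
the finite-support argument that preserves low ranks. He also points out
that suitable distributive forcings are not known to exist over an
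arbitrary model of ZF. Passing first to the inner structure $V$ is how we
avoid that problem.

\paradot{Conclusion}
Over a finite alphabet with descriptions, the sentences that the Gaifman
condition makes certain are exactly the consequences of one sentence,
$\Rig$. Non-dogmatic Gaifman priors then exist at the level of the
halting problem, and not below it. We leave open the corresponding
criterion for infinite alphabets, where rigidity is no longer a single
sentence.

\addcontentsline{toc}{section}{\refname}
\appendix
\section{List of Notation}

\begin{tabbing}
\hspace{3.2cm} \= \kill
$\desc$ \> description operator \\[0.5ex]
$\Rig,\Inf,\Pea$ \> rigidity, infinity, Peano axioms \\[0.5ex]
$M,V,N$ \> type structures, with levels $M_n,V_n,N_n$ \\[0.5ex]
$V\sqsubseteq M$ \> inner structure whose well-orders remain well-orders \\[0.5ex]
$X,\Omega$ \> disjoint union of the levels up to $k$; finite sequences from $X$ \\[0.5ex]
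$\U_\alpha,\Tr$ \> stages of the constructible hierarchy; their truth predicate \\[0.5ex]
$K,<_n$ \> lightface part of $V$; its well-orders \\[0.5ex]
$S_i,S_Y$ \> disjoint subsets of $\kappa$, stationary in $K$; their union over $i\in Y$ \\[0.5ex]
$T,Q_Y$ \> conditions for all $Y$ at once; conditions for a club avoiding $S_Y$ \\[0.5ex]
$\delta_k$ \> universal definition for level $k$ \\[0.5ex]
$H_k$ \> witness axioms, conservative over $\Rig$ up to level $k$ \\[0.5ex]
$\mu$ \> probability on sentences
\end{tabbing}

\end{document}
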